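\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fM}{f_{\mathrm{Moran}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{The clique as a best response to itself in the two-graphs Moran process:\\ neutral mutants, and advantageous mutants in large populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis \cite{MNRS}, residents of fitness $1$ and mutants of fitness $r$ reproduce along two different graphs on the same $n$ nodes. They proved that a mutant using the clique fixates with probability at least $1-\rho/r-o(1)$, provided that the resident graph is undirected, the degrees of adjacent nodes differ by a factor of at most $\rho$, and $r>2\rho$. They also asked for the pure Nash equilibria of the game in which each type chooses its graph.

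We obtain the sharp bound for all loopless weighted digraphs, in two regimes: $r=1$ with any $n\ge3$, and fixed $r>1$ with $n$ sufficiently large in terms of $r$. A mutant that uses the clique has at least the Moran fixation probability, and a mutant facing residents that use the clique has at most that probability. We determine all cases of equality. Hence, in both regimes, the pair of cliques is an exact Nash equilibrium, and it is the only pure one when the strategies are undirected unweighted graphs. The case $r=1$ solves an open problem of Tkadlec, Kaveh, Chatterjee and Nowak \cite{TKCN}.

Finally, when the mutant graph is complete, we bound the expected absorption time by $O(n^3)$ and give an FPRAS for the fixation probability, for every resident graph and every $r\ge1$.
\end{abstract}

\section{Introduction}

The Moran process \cite{M58} describes a single mutant trying to take over a population of residents. Lieberman, Hauert and Nowak \cite{L05} placed the individuals on a graph that determines where offspring can go. Melissourgos et al.\ \cite{MNRS} then gave each type its own graph. This turns the process into a constant-sum game: the mutants choose their graph to maximize the fixation probability, and the residents choose theirs to minimize it.

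The clique is the natural candidate for an optimal strategy. Offspring that are spread uniformly should rarely be wasted on their own relatives, an intuition that goes back to Hamilton and May \cite{HM77}. In this work we prove that no graph does better against the clique than the clique itself. We do so for neutral mutants in populations of every size, and for advantageous mutants in large populations.

\medskip\noindent\textbf{A motivating example.} Let the residents use the complete bipartite graph $K_{n/2,n/2}$, and let the mutants use the clique and occupy one side. The mutants then lose nodes at rate $n/2$ and gain nodes at rate about $rn/4$. For $r<2$ this state is biased against them. Thus an argument that bounds the bias in every state, as in \cite{MNRS}, needs $r$ to be at least about $2$, even for regular graphs. Such states become harmless only after a suitable averaging, and our proofs supply one.

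\section{Definitions}

Let $V$ be a set of $n\ge3$ nodes and put $N=n-1$. A \emph{graph} $G$ is given by weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}=1$ for all $i\in V$. An \emph{undirected graph} is always unweighted, that is, $w_{ij}=1/\deg(i)$ for each neighbour $j$ of $i$. The clique $K_n$ has $w_{ij}=1/N$ for $i\neq j$. The \emph{temperature} of node $j$ is $T_j=\sum_iw_{ij}$. We call $G$ \emph{balanced} if
\[
w_{ij}+w_{ji}=2/N\qquad\text{for all }i\ne j.
\]
In a balanced graph all temperatures equal $1$. Regular tournaments are balanced, and the only balanced undirected graph is $K_n$.

The process ``$G_R$ vs $G_M$'' starts with one mutant on a uniformly random node and residents elsewhere. Residents have fitness $1$ and mutants have fitness $r$. In each step a node $i$ is chosen with probability proportional to its fitness, and it copies its type onto node $j$ with probability $w_{ij}$. The weights are those of $G_R$ if $i$ is a resident and those of $G_M$ otherwise. The \emph{fixation probability} $f(G_R,G_M;r)$ is the probability that all nodes eventually become mutants. The \emph{absorption time} is the number of steps until one type disappears. If one of the graphs is $K_n$, this time has finite expectation, so we need no connectivity assumption on the other graph. Finally,
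\[
\fM=f(K_n,K_n;r)=\frac{1-1/r}{1-1/r^n},
\]
which is read as $1/n$ when $r=1$.

\section{Our Results}

Our main result is Theorem \ref{thm:main} in Section \ref{sec:game}. Suppose that $r=1$, or that $r>1$ is fixed and $n\ge n_0(r)$. Then every graph $G$ satisfies
\[
f(K_n,G;r)\ \le\ \fM\ \le\ f(G,K_n;r),
\]
and both inequalities are strict unless $G$ is balanced. The threshold $n_0(r)$ does not depend on $G$; we do not compute it. In the same range of $r$ and $n$, Corollary \ref{cor:nash} shows that $(K_n,K_n)$ is a pure Nash equilibrium and that every pure equilibrium consists of balanced graphs. We make no claim for $r<1$.

In Section \ref{sec:fpras} we consider $G$ vs $K_n$ for all $G$, all $n\ge3$ and all $r\ge1$. We prove that the expected absorption time is at most $8n^2(n+1)$ (Theorem \ref{thm:time}) and that the fixation probability has an FPRAS (Theorem \ref{thm:fpras}).

The proofs rest on one observation: the weight inside a set $X$ and the weight leaving it add up to $|X|$. A set that grows unusually fast is therefore entered from below unusually slowly. When we sum suitable powers of hitting probabilities, or of occupation times, these two effects cancel.

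\section{Previous Work}

The closest results are those of \cite{MNRS}. Let $G$ be undirected and let $\rho$ be the largest ratio of the degrees of two adjacent nodes. They give a lower bound on $f(G,K_n;r)$ that tends to $1-\rho/r$ when $r>2\rho$. This matches $\fM$ only in the limit, and only for regular graphs with $r>2$. For $r>2\rho(1+\frac1{n-2})$ they give an FPRAS, based on an absorption time bound of $rn^2/(r-\rho)$, which in that range is smaller than ours. Their Generalized Isothermal Theorem implies that a balanced graph paired with the clique has fixation probability $\fM$. Our equality cases are a converse to this statement in the range of Theorem \ref{thm:main}.

Tkadlec et al.\ \cite{TKCN} studied the model at $r=1$. They established $f(K_n,G;1)<1/n<f(G,K_n;1)$ when $G$ is the clique with one edge removed, and checked it numerically for the non-complete connected graphs on six nodes. They left both inequalities open for general undirected $G\neq K_n$. They also found examples on six nodes in which the clique is not a best response. So the stronger suggestion of \cite{MNRS}, that the clique is a dominant strategy, cannot hold for all $n$.

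Some of our tools are standard. Continuous time was used for the Moran process in \cite{DGRS}, and our algorithm is the Monte Carlo scheme of D\'iaz et al.\ \cite{D14}. The convexity of power entropies is due to Lata{\l}a and Oleszkiewicz \cite{LO}; see Chafa\"i \cite{Ch}, who also treats their dissipation along Markov processes. Lemma \ref{lem:han} is a variant of Han's inequality \cite{Han}, and Lemma \ref{lem:identity} is a dissipation identity with weights chosen for our chain.

\section{Markov Chain Abstraction and Two Inequalities}\label{sec:chain}

We treat both processes together. The type that uses $G$ is called \emph{local}. The state is the set $X$ of local nodes, its \emph{level} is $k=|X|$, and we always write $\ell=n-k$. In continuous time, local nodes reproduce at rate $1$ and the other nodes at rate $s$. Thus $s=r$ for $G$ vs $K_n$, and $s=1/r$ for $K_n$ vs $G$.

\medskip\noindent\textbf{Transition operators.} Write $\E_k$ for the uniform average over level $k$. Put $w(X,j)=\sum_{i\in X}w_{ij}$ and $b_k=k\ell/N$, and define
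\begin{align*}
Uh(X)&=\frac1{b_k}\sum_{j\notin X}w(X,j)h(X+j), & Dh(X)&=\frac1k\sum_{j\in X}h(X-j),\\
U^*h(X)&=\frac{N}{k(k-1)}\sum_{j\in X}w(X-j,j)h(X-j), & D^*h(X)&=\frac1\ell\sum_{j\notin X}h(X+j).
\end{align*}
Then $\E_k[g\,Uh]=\E_{k+1}[h\,U^*g]$ and $\E_k[g\,Dh]=\E_{k-1}[h\,D^*g]$. Let $\beta=U1$ and $\alpha=U^*1$; these are the normalized weight leaving $X$ and the normalized weight inside $X$. The generator of the process is
\[
\cL h=b_k\bigl(Uh-\beta h+s(Dh-h)\bigr).
\]
We have $\beta=1$ on level $1$ and $\alpha(V)=1$. Since the total weight sent by $X$ is $k$,
\begin{equation}\label{eq:cons}
\ell\beta+(k-1)\alpha=N,\quad\text{that is,}\quad \ell(\beta-1)=-(k-1)(\alpha-1)\qquad(2\le k<n).
\end{equation}
Moreover $\alpha(\{i,j\})=N(w_{ij}+w_{ji})/2$, and $\alpha(X)$ is the average of $\alpha$ over the pairs in $X$. Hence $\E_k\alpha=\E_k\beta=1$.

Let $\eta$ be the largest value taken by $|\alpha-1|$ or $|\beta-1|$. Then $G$ is balanced if and only if $\eta=0$. We have $\beta(V-j)=T_j$ and $b_{n-2}\,\beta(V-i-j)=T_i+T_j-w_{ij}-w_{ji}$. Together with \eqref{eq:cons}, this gives
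\begin{equation}\label{eq:eta}
\eta\ \le\ n\max_{|X|=2}|\alpha(X)-1|\ \le\ 2n^2\max_{|X|\in\{n-2,n-1\}}|\beta(X)-1|.
\end{equation}

The first lemma uses \eqref{eq:cons} to eliminate $\alpha$ and $\beta$.

\begin{lem}[Power inequality]\label{lem:power}
Let $0\le k_0\le n-2$ be an integer, let $0<\theta\le k_0+1$, and put $p=(n+1)/\theta$. Define $\varphi_n=1$ and $\varphi_{k-1}=(1-\theta/k)\varphi_k$ for $k>k_0$. Let $h\ge0$ vanish on level $k_0$. Put $u=h/\varphi_k$ on levels $k>k_0$, put $u=0$ on level $k_0$, and let $M_k=\E_ku^p$. Then, with sums over $k_0<k<n$,
\[
\sum_k\bigl(s(k+1-\theta)-k\bigr)M_k+\frac{s(n-\theta)(n+1-\theta)}{N}M_{n-1}
\le nM_n-\sum_k\frac{p(k+1)}{\ell\varphi_{k+1}}\E_k[u^{p-1}\cL h].
\]
\end{lem}

\begin{proof}
Young's inequality $px^{p-1}y\le(p-1)x^p+y^p$, applied to each transition, gives
\[
\frac{pu^{p-1}\cL h}{b_k}\le\varphi_{k+1}U(u^p)+\bigl((p-1)\varphi_{k+1}-p\varphi_k\bigr)\beta u^p
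+s\varphi_{k-1}D(u^p)+s\bigl((p-1)\varphi_{k-1}-p\varphi_k\bigr)u^p.
\]
Since $p\theta=n+1$, we have $(p-1)\varphi_{k+1}-p\varphi_k=\ell\varphi_{k+1}/(k+1)$. Multiplying by $k(k+1)/(N\varphi_{k+1})$ and averaging, we get
\begin{multline*}
\frac{p(k+1)}{\ell\varphi_{k+1}}\E_k[u^{p-1}\cL h]\le\frac{k(k+1)}N\E_{k+1}[\alpha u^p]+\frac{k\ell}N\E_k[\beta u^p]\\
+\frac{s(k+1-\theta)}N\bigl((k-\theta)M_{k-1}-(k+n+1-\theta)M_k\bigr).
\end{multline*}
Now sum over $k$. By \eqref{eq:cons}, the terms with $\alpha$ and $\beta$ add up to at most $nM_n+\sum_kkM_k$. In the remaining terms, $M_k$ has coefficient $-s(k+1-\theta)$ for $k_0<k<n-1$. For $k=n-1$ the coefficient is lower than this by $s(n-\theta)(n+1-\theta)/N$.
\end{proof}

\noindent\textbf{Power entropies.} For $1<p\le2$ and $t,v\ge0$, let
\[
\psi(t)=\frac{t^p-1-p(t-1)}{p(p-1)},\qquad
\Delta(t,v)=\psi(t)-\psi(v)-\psi'(v)(t-v)=\int_v^t(t-\xi)\xi^{p-2}\,d\xi .
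\]
Thus $\psi(t)=\Delta(t,1)$. The function $\Delta$ is nonnegative and homogeneous of degree $p$. It does not increase when the same positive constant is added to both arguments. It is jointly convex, because $1/\psi''$ is concave \cite{LO,Ch}.

Put $\omega(t)=\min\{(t-1)^2,|t-1|\}$. From $\psi''(t)=t^{p-2}$ we get $\omega(t)/3\le\psi(t)\le(t-1)^2$ for all $t\ge0$, and $\psi(t)\ge(t-1)^2/2$ for $t\le1$. For a function $F\ge0$ on one level, let $\Ent F=\E\psi(F)-\psi(\E F)=\E\Delta(F,\E F)$. This is convex in $F$, and $\E\Delta(F,z)=\Ent F+\Delta(\E F,z)$ for all $z\ge0$. For $p=2$ it is half the variance.

\begin{lem}\label{lem:han}
If $F\ge0$ is a function on level $m\ge2$, then $\Ent(D^*F)\le\frac{m-1}m\Ent F$. For $m=2$ the factor can be replaced by $N/(2n-1)$.
\end{lem}

\begin{proof}
Reveal the elements of a uniform $m$-set in random order. Let $F_j$ be the conditional expectation of $F$ given the first $j$ elements, and let $d_j=\Ent F_j-\Ent F_{j-1}$. For $v\in V$ define a function $F^v$ on $V$ by $F^v(i)=F_2(i,v)$ for $i\ne v$ and $F^v(v)=F_1(v)$. Its mean is $F_1(v)$, and the average of the functions $F^v$ is $F_1$. By convexity,
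\[
d_1=\Ent F_1\le\frac1n\sum_v\Ent F^v=\frac Nn\,d_2 .
\]
This proves the claim for $m=2$. The same argument, conditioned on the first $j-1$ elements, gives $d_j\le d_{j+1}$. Hence $d_m\ge\Ent F/m$.
\end{proof}

\section{A Strategic Game View}\label{sec:game}

In the game of \cite{MNRS} each type chooses a strongly connected graph. The mutants receive $f(G_R,G_M;r)$ and the residents receive $1-f(G_R,G_M;r)$.

\begin{thm}\label{thm:main}
For every $r\ge1$ there is an $n_0(r)$, with $n_0(1)=3$, such that every graph $G$ on $n\ge n_0(r)$ nodes satisfies
\[
f(K_n,G;r)\le\fM\le f(G,K_n;r).
\]
Both inequalities are equalities if $G$ is balanced, and both are strict otherwise.
\end{thm}

\begin{corollary}\label{cor:nash}
Let $r\ge1$ and $n\ge n_0(r)$. Then $(K_n,K_n)$ is a pure Nash equilibrium, and in every pure Nash equilibrium both graphs are balanced. If the strategies are restricted to undirected graphs, $(K_n,K_n)$ is the only pure Nash equilibrium.
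\end{corollary}

\begin{proof}
The first claim restates the two inequalities. In any equilibrium $(G_R,G_M)$ neither player gains by switching to $K_n$, so $f(G_R,K_n;r)\le f(G_R,G_M;r)\le f(K_n,G_M;r)$. By Theorem \ref{thm:main}, all three values equal $\fM$ and both graphs are balanced.
\end{proof}

The rest of this section proves Theorem \ref{thm:main}. If $G$ is balanced, then $\beta\equiv1$ and the level moves exactly as it does for $G=K_n$. So only the strict inequalities need proof.

Whenever $r>1$ is fixed, we use the following conventions. The number $n$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line, and all asymptotic notation is uniform in $G$. We put $L=\lceil\ln^2n\rceil$ and let $P_L$ be the probability that the number of mutants ever reaches $L$. For $G=K_n$ this probability is $P_L^0=(1-1/r)/(1-r^{-L})$. We first compare $P_L$ with $P_L^0$, and then show that the later part of the process cannot reverse the comparison.

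\subsection{Arbitrary Graphs vs Clique}

In this subsection $s=r$, the residents are local, and $\ell$ is the number of mutants.

\begin{thm}\label{thm:top}
For every graph $G$ on $n\ge3$ nodes and every $r\ge1$, we have $f(G,K_n;r)\ge1/n$. If $r=1$ and equality holds, then $G$ is balanced.
\end{thm}

\begin{proof}
Let $h(X)$ be the probability of reaching $V$ from $X$, so that $\cL h=0$. Apply Lemma \ref{lem:power} with $k_0=0$ and $\theta=1$. Then $\varphi_k=k/n$, $p=n+1$, and
\[
(r-1)\sum_kkM_k+rnM_{n-1}\le n.
\]
Hence $(\E_{n-1}u)^p\le M_{n-1}\le1$, which says that $1-f=\E_{n-1}h\le N/n$.

If $r=1$ and $f=1/n$, then Lemma \ref{lem:power} holds with equality. Equality in Young's inequality forces $u(X-j)=u(X)$ whenever $j\in X$ and $2\le|X|<n$. So $u$ is constant on levels $1,\dots,n-1$, and the constant is $1$. Thus $h=k/n$, and $\cL h=0$ gives $\beta\equiv1$.
\end{proof}

\begin{lem}\label{lem:top}
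For fixed $r>1$ and large $n$, the process $G$ vs $K_n$ satisfies $P_L\ge P_L^0+cn^{-6}\min\{\eta,1\}^2$.
\end{lem}

\begin{proof}
Write $\av{\cdot}_\ell$ for $\E_{n-\ell}$. Stop the process when the number of mutants is $0$ or $L$, and call this final number $\ell'$. Put $u(X)=r^\ell\,\E[r^{-\ell'}\mid\text{start at }X]$. Then $u=1$ when $\ell\in\{0,L\}$, and
\begin{equation}\label{eq:u}
(\beta+r)u=rUu+Du\quad(0<\ell<L),\qquad 1-\av u_1=r(1-r^{-L})(P_L-P_L^0).
\end{equation}
Take $p=r/(r-1)$ and $F=u^{p/2}$, and define
\[
M_\ell=\av{F^2}_\ell,\qquad z_\ell=\av F_\ell,\qquad\sigma_\ell=M_\ell-z_\ell^2,\qquad\gamma_\ell=\av{\omega(\beta)F^2}_\ell .
\]

\emph{A recursion.} Jensen's inequality and \eqref{eq:u} give
\[
\Gamma(\beta)u^p\le rU(u^p)+(Du)^p,\qquad\text{where }\Gamma(\beta)=(\beta+r)^p(r\beta+1)^{1-p}.
\]
We have $\Gamma(1)=r+1$ and $(\ln\Gamma)'=r(\beta-1)/((\beta+r)(r\beta+1))$, and $\Gamma$ grows linearly at infinity. Hence $\Gamma(\beta)\ge r+1+c\,\omega(\beta)$.

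Since $t^p-1-p(t-1)\ge c(t^{p/2}-1)^2$ for all $t\ge0$, every bounded random variable $Y\ge0$ satisfies
\begin{equation}\label{eq:gap}
\E Y^p-(\E Y)^p\ge c\Var(Y^{p/2}).
\end{equation}
Apply this to the average $Du$. Then apply the variance case of Lemma \ref{lem:han} to $F$, viewed as a function of the mutant set. For $0<\ell<L$ we obtain
\begin{equation}\label{eq:rec}
(r+1)M_\ell-rM_{\ell-1}-M_{\ell+1}\le r\av{(\alpha-1)F^2}_{\ell-1}-c\gamma_\ell-\frac{c\,\sigma_{\ell+1}}{\ell+1}.
\end{equation}
By \eqref{eq:cons}, $\alpha-1\le2L/n$ on these levels. So the right side is at most $\varepsilon=(2rL/n)\max_jM_j$. As $M_0=M_L=1$, the maximum principle gives $M_\ell\le1+\varepsilon\ell/(r-1)$. Since $L^2=o(n)$, it follows that $M_\ell\le2$ for all $\ell$.

\emph{The error term.} The quantity $\av{(\alpha-1)F^2}_\ell$ vanishes for $\ell=0$. For $\ell\ge1$ put $\tilde\beta=\min\{\beta,2\}$, so that $(1-\tilde\beta)^2\le\min\{1,\omega(\beta)\}$ and $\av{1-\tilde\beta}_\ell=\av{(\beta-2)_+}_\ell$. From $F^2=z_\ell^2+2F(F-z_\ell)-(F-z_\ell)^2$ we get
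\[
\av{(1-\beta)F^2}_\ell\le\av{(1-\tilde\beta)F^2}_\ell\le2\av{(\beta-2)_+}_\ell+\gamma_\ell+2\sigma_\ell .
\]
Now $\beta(X)$ is at most $N/k\le4/3$ times the average of $T_j$ over $j\notin X$. Also, \eqref{eq:u} gives $u(V-j)\ge rT_j/(T_j+r)\ge1/2$ whenever $T_j\ge1$. Therefore
\[
\av{(\beta-2)_+}_\ell\le\frac4{3n}\sum_j(T_j-\tfrac32)_+\le C\gamma_1 .
\]
By \eqref{eq:cons}, we conclude that $\av{(\alpha-1)F^2}_\ell\le(C\ell/n)(\gamma_\ell+\sigma_\ell+\gamma_1)$.

\emph{Summation.} Multiply \eqref{eq:rec} by $m_\ell=r^{-\ell}-r^{-L}$ and sum. Since $(r+1)m_\ell=rm_{\ell+1}+m_{\ell-1}$, the left side telescopes:
\[
m_0(M_1-1)\le\sum_{\ell=1}^{L-1}m_\ell\Bigl(\frac{C\ell}n(\gamma_\ell+\sigma_\ell+\gamma_1)-c\gamma_\ell-\frac{c\,\sigma_{\ell+1}}{\ell+1}\Bigr).
\]
Also $M_1\ge\av u_1^p+c\sigma_1$ by \eqref{eq:gap}. We have $L^2=o(n)$, $m_\ell\le m_{\ell-1}$ and $\sum_\ell\ell m_\ell=O(1)$. So the positive terms are absorbed, and
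\begin{equation}\label{eq:slack}
\av u_1^p\le1-c(\gamma_1+\gamma_2+\sigma_1+\sigma_2).
\end{equation}

If $\av u_1<(r+\frac12)/(r+1)$, the lemma follows from \eqref{eq:u}. Otherwise, note that $u(V-j)\le rT_j/(T_j+r)+Du(V-j)/r$. Averaging and using concavity gives $\av u_2\ge1/4$. Since $u\le r^2$ for $\ell\le2$, we get $z_1,z_2\ge c$. For every state with $\ell\in\{1,2\}$,
\[
z_\ell^2\min\{|\beta-1|,1\}^2\le2\omega(\beta)F^2+2(F-z_\ell)^2\le2n^2(\gamma_\ell+\sigma_\ell).
\]
By \eqref{eq:eta} and \eqref{eq:slack}, $1-\av u_1\ge cn^{-6}\min\{\eta,1\}^2$. Now use \eqref{eq:u}.
\end{proof}

Next we show that a mutant population of size $L$ rarely dies out.

\begin{lem}\label{lem:return}
For fixed $r>1$ and large $n$, we have $f(G,K_n;r)\ge P_L-Ce^{-cL}$.
\end{lem}

\begin{proof}
Let $k_0=\lfloor(1-r^{-1/2})n/2\rfloor$. On levels $1\le k\le2k_0$ we have $\beta\le N/\ell\le\sqrt r$, so $r^{k/2}$ is a supermartingale there. Hence the probability of reaching $V$ from any state of level $k_0$ is at most $r^{-k_0/2}$.

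Let $J$ be the number of jumps that lower the level, and let $\varepsilon>0$. Starting from $X$, let $h_t(X)$ be the expectation of $(1+\varepsilon)^J$ restricted to the event that $V$ is reached within $t$ jumps without visiting level $k_0$. For $k_0<k<n$,
\[
(\beta+r)h_t\le(\beta+r)h_{t+1}=Uh_t+r(1+\varepsilon)Dh_t,
\]
so $\cL h_t\ge-\varepsilon rb_kDh_t$.

Apply Lemma \ref{lem:power} with $\theta=(r-1)k_0/(2r)$. Then $p=O(1)$, and $r(k+1-\theta)-k\ge(r-1)k_0/2$ for $k>k_0$. Using Young's inequality once more,
\[
\frac{(r-1)k_0}2\sum_kM_k\le n+\varepsilon rn\sum_kp\,\E_k[u^{p-1}Du]\le n+\varepsilon rnp\sum_kM_k .
\]
For a small enough $\varepsilon=\varepsilon(r)$ this gives $\E_{n-1}h_t\le C$ for all $t$. A path that reaches $L$ mutants has $J\ge L-1$. So the probability of reaching $L$ mutants and then dying out is at most $C(1+\varepsilon)^{1-L}+r^{-k_0/2}$.
\end{proof}

\subsection{Clique vs Arbitrary Graphs}

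Now $s=1/r\le1$, the mutants are local, and $k$ is the number of mutants. To treat $r=1$ at the same time, we put $L=n$ and $P_L^0=1/n$ in that case. Throughout this subsection $\psi$ and $\Delta$ have exponent $p=1+1/n$, and $d=P_L-P_L^0$.

Stop the process at levels $0$ and $L$, and let $\mu(X)$ be the expected time spent in $X$. Define
\[
a_k=1-\frac kn\quad(s=1),\qquad a_k=\frac{1-s^{L-k}}{1-s^L}\quad(s<1).
\]
Then $a_0=1$, $a_L=0$ and $(1+s)a_k=a_{k-1}+sa_{k+1}$. Put $g(X)=\binom nkb_k\,\mu(X)/a_k$ for $0<k<L$; terms multiplied by $a_L$ are read as zero. Equating the expected numbers of entries to and exits from each state gives
\begin{align}
(1+s)a_1\,g&=1+sa_2D^*g&&(k=1),\label{eq:b1}\\
(\beta+s)a_k\,g&=a_{k-1}U^*g+sa_{k+1}D^*g&&(2\le k<L).\label{eq:bk}
\end{align}
For $G=K_n$ the solution is $g\equiv1$. Counting the jumps to $\emptyset$ gives
\begin{equation}\label{eq:mean}
sa_1\E_1g=1-P_L,\qquad sa_1=1-P_L^0.
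\end{equation}

Let $H_k=\E_k\psi(g)$. For $2\le k<L$, writing $y=g(X)$, define the \emph{dissipation}
\[
\Pi(X)=a_{k-1}\,U^*[\Delta(g,y)](X)+sa_{k+1}\,D^*[\Delta(g,y)](X)\ \ge0 .
\]
Finally, let $\lambda_0=\lambda_L=0$ and, for $0<k<L$,
\[
\lambda_k=\frac{s^k(k-1)a_k}{(k-1)a_k+\ell a_{k-1}},\qquad
\Lambda=\beta(\lambda_{k+1}-\lambda_k)+s(\lambda_{k-1}-\lambda_k)-\frac{s^k(\beta-1)}n .
\]
On level $1$ we have $\lambda_1=0$ and $\Lambda=\lambda_2$.

\begin{lem}\label{lem:identity}
$\displaystyle\frac d{P_L^0}=\sum_{k=1}^{L-1}a_k\E_k[\Lambda\psi(g)]-\sum_{k=2}^{L-1}\lambda_k\E_k\Pi$.
\end{lem}

\begin{proof}
The function $\zeta=1+s+\dots+s^{k-1}$ equals $1/P_L^0$ on level $L$ and satisfies $\cL\zeta=b_ks^k(\beta-1)$. By Dynkin's formula,
\[
d/P_L^0=\sum_{k=2}^{L-1}a_ks^k\E_k[(\beta-1)g].
\]
Put $R=a_k(\beta+s)-a_{k-1}\alpha-sa_{k+1}=a_k(\beta-1)-a_{k-1}(\alpha-1)$. By \eqref{eq:cons}, $\lambda_kR=a_ks^k(\beta-1)$. Expand $\Delta$, and use \eqref{eq:bk} and the identity $t\psi'(t)=p\psi(t)+t-1$. This gives
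\[
\Pi=a_{k-1}U^*\psi(g)+sa_{k+1}D^*\psi(g)-a_k(\beta+s)\psi(g)-R\bigl(\psi(g)/n+g-1\bigr).
\]
Multiply by $\lambda_k$, average over level $k$, and sum over $2\le k<L$. The lemma follows from $\E_kR=0$, $\E_kU^*\psi(g)=\E_{k-1}[\beta\psi(g)]$ and $\E_kD^*\psi(g)=H_{k+1}$.
\end{proof}

The term of level $1$ in Lemma \ref{lem:identity} has the wrong sign. We will compensate for it with the dissipation on level $2$, using the following scalar estimate.

\begin{lem}\label{lem:scalar}
Let $n\ge4$ and $t,y,z\ge0$. Put $\kappa_2(x)=\frac{(n-3)x+3}{3n}$ and $\kappa_3(x)=\frac{Nx+1}{2n}$.
\begin{enumerate}
\item[(i)] If $y\le z$, then $\frac32\Delta(t,z)+3\Delta(t,y)\ge\Delta(y,z)$.
\item[(ii)] If $y>z$ and $B\in\{2,3\}$, then $\Delta(t,z)+B\Delta(t,y)\ge\kappa_B(t/y)\Delta(y,z)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The left side is minimized at some $t\in[y,z]$, so assume $y\le t\le z$. The difference of the two sides is $\int_y^zK(\xi)\xi^{p-2}d\xi$, where $K(\xi)=3(t-\xi)_++\frac32(\xi-t)_+-(\xi-y)$. Since $\xi^{p-2}$ is positive and decreasing, it suffices to show $\int_y^xK\ge0$ for all $x\ge y$. For $x\le t$ this integral is at least $(x-y)^2$. For $x\ge t$ it equals $\frac12[3(t-y)^2+\frac32(x-t)^2-(x-y)^2]$, which is nonnegative by Cauchy--Schwarz.

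(ii) By homogeneity let $y=1$, and write $\kappa=\kappa_B(t)$. If $t\ge1$, convexity gives $\Delta(t,z)\ge\frac{t-z}{1-z}\Delta(1,z)\ge t\Delta(1,z)$, and $t\ge\kappa$. So let $t<1$. Then $1-\kappa\ge2/(B+1)$. The derivative of $\Delta(t,z)-\kappa\Delta(1,z)$ in $z$ is $z^{p-2}((1-\kappa)z-t+\kappa)$.

If $t\ge\kappa$, the minimum over $z$ is at $z=(t-\kappa)/(1-\kappa)$. There the claim reads $(1-\kappa)\psi(z)\le(B+1)\psi(t)$. This holds because $(1-\kappa)\psi(z)\le(1-t)^2/(1-\kappa)$ and $\psi(t)\ge(1-t)^2/2$.

If $t<\kappa$, then $t<1/3$ and the minimum is at $z=0$. There the claim reads $t^p+B(t^p-pt+p-1)\ge\kappa$. We have $t^p\ge t+(t\ln t)/n$ and $t\ln t\ge-t-e^{-2}$. So $n$ times the difference of the two sides is at least
\[
(2n/3-4)t+1-3e^{-2}\quad(B=2),\qquad (n-13)t/2+5/2-4e^{-2}\quad(B=3).
\]
Both expressions are positive for $n\ge4$ and $t<1/3$.
\end{proof}

\begin{lem}\label{lem:two}
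Suppose that $r=1$ and $n\ge4$, or that $r>1$ is fixed and $n$ is large. For every $z\ge0$,
\[
\frac{1+s}2\,\E_2\Delta(g,z)\le\E_1\Delta(g,z)+\frac3{sa_3}\E_2\Pi+\frac32\Delta(\E_3g,z).
\]
\end{lem}

\begin{proof}
Fix a pair $X$, and write $y=g(X)$ and $\tilde g=D^*g$. We claim that at $X$,
\begin{equation}\label{eq:point}
\tfrac{1+s}2\Delta(y,z)\le U^*[\Delta(g,z)+3\Delta(g,y)]+\tfrac32\Delta(\tilde g,z)+3\Delta(\tilde g,y).
\end{equation}
For $y\le z$ this follows from Lemma \ref{lem:scalar}(i). For $y>z$, part (ii) bounds the right side from below by
\[
\frac{N\,U^*g+\alpha y+(n-3)\tilde g+3y}{2ny}\,\Delta(y,z).
\]
We have $(n-2)a_1/a_2\le N$ and $s(n-2)a_3/a_2\le n-3$. Indeed, these are equalities for $s=1$, and for $s<1$ they hold for large $n$ because $s^L=o(1/n)$. So \eqref{eq:bk} and \eqref{eq:cons} give $N\,U^*g+(n-3)\tilde g\ge(N-\alpha+s(n-2))y$. The fraction is therefore at least $(1+s)/2$, which proves \eqref{eq:point}.

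Now average over $X$. We have $\E_2U^*\Delta(g,z)=\E_1\Delta(g,z)$. By Lemma \ref{lem:han} with $m=3$,
\begin{align*}
\E_2D^*[\Delta(g,y)]&=\E_2\Delta(\tilde g,g)+H_3-\E_2\psi(\tilde g)\ \ge\ \E_2\Delta(\tilde g,g)+\tfrac12\Ent\tilde g\\
&=\E_2\Delta(\tilde g,g)+\tfrac12\E_2\Delta(\tilde g,z)-\tfrac12\Delta(\E_3g,z).
\end{align*}
Since $a_1\ge sa_3$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:bottom}
If $G$ is a graph on $n\ge3$ nodes that is not balanced, then $f(K_n,G;1)<1/n$.
\end{thm}

\begin{proof}
We first show that $f(K_n,G;1)=1/n$ forces $G$ to be balanced. So suppose $d=0$. Then $\E_1g=\E_2g=1$ by \eqref{eq:mean} and \eqref{eq:b1}. For $s=1$ we have $\lambda_k=(k-1)/n$ for $0<k<n$. Hence $\Lambda=0$ on levels $2,\dots,n-2$, and $\Lambda=-\beta N/n$ on level $n-1$. Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:PiH}
\E_2\Pi\le a_1H_1 .
\end{equation}
On level $1$, equation \eqref{eq:b1} reads $g=1-\nu+\nu D^*g$, where $\nu=(n-2)/(2N)$. We claim that $H_1=H_2=0$.

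For $n\ge4$, apply Lemma \ref{lem:two} with $z=\E_3g$. The means on levels $1$ and $2$ agree, so $H_2-H_1\le3\E_2\Pi/a_3$. With \eqref{eq:PiH} this gives
\begin{equation}\label{eq:H21}
H_2\le\frac{4n-6}{n-3}H_1.
\end{equation}

\emph{The case $n\ge5$.} We have $\psi(1-\nu+\nu t)\le\Delta(\nu t,\nu)=\nu^p\psi(t)$. So Lemma \ref{lem:han} and \eqref{eq:H21} give
\[
H_1\le\frac{\nu^pN}{2n-1}H_2\le\nu^{1/n}\Bigl(1+\frac3{(2n-1)(n-3)}\Bigr)H_1 .
\]
The factor in front of $H_1$ is less than $1$. For $n=5$ this is the inequality $(7/6)^5<8/3$, and for $n\ge6$ it follows from $\nu^{-1/n}>1+\frac{\ln2}n>1+\frac1{2n-1}$. Hence $H_1=H_2=0$.

\emph{The case $n=4$.} Here $\nu=1/3$, and $D^*g\le2$ on level $1$. Comparing second derivatives shows that $\psi(1-\nu+\nu t)\le2\nu^2\psi(t)$ on $[0,2]$. As above, $H_1\le\frac29\cdot\frac37\cdot10\,H_1=\frac{20}{21}H_1$, so $H_1=H_2=0$.

\emph{The case $n=3$.} Lemma \ref{lem:identity} reads $H_1=\E_2[\beta\psi(g)]+\E_2\Pi/a_1$. We also have $H_1=\E_2U^*\psi(g)$. All values of $g$ lie in $[0,3]$, where $\Delta(t,v)\ge(t-v)^2/6$ and hence $\psi(t)+\Delta(t,y)\ge(y-1)^2/12$. Adding the two identities and using $\alpha+\beta=2$, we get $2H_1\ge\E_2(g-1)^2/6$. On the other hand, $g(\{i\})-1=(1-g(V-i))/8$, so $H_1\le\E_2(g-1)^2/64$. The claim follows.

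Thus $g=1$ on levels $1$ and $2$. By \eqref{eq:PiH}, $\Pi=0$ on level $2$, so for $n\ge4$ we also have $g=1$ on level $3$. Then \eqref{eq:bk} gives $a_2(\beta-1)=a_1(\alpha-1)$ on pairs. By \eqref{eq:cons}, $\alpha=1$ on pairs, so $G$ is balanced.

It remains to exclude $f(K_n,G;1)>1/n$. Choose a node $v$ with $T_v\le1$ in $G$, and a graph $G'$ in which $T_v=0$. On $G'$ the mutants can fixate only if they start at $v$ and survive the first jump, so $f(K_n,G';1)\le1/(2n)$. The fixation probability is continuous in the weights, since it comes from a nonsingular linear system. If $f(K_n,G;1)>1/n$, then some proper convex combination of $G$ and $G'$ has fixation probability $1/n$. That graph is balanced but has $T_v<1$, a contradiction.
\end{proof}

\begin{lem}\label{lem:bottom}
For fixed $r>1$ and large $n$, the process $K_n$ vs $G$ satisfies $P_L\le P_L^0-cn^{-5}\min\{\eta,1\}^2$.
\end{lem}

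\begin{proof}
For $0<k<L$ we have $1-s\le a_k\le1$ and $\beta\le N/\ell\le2$. Also $a_1,a_2,a_3=1-o(1)$.

\emph{The sign of $\Lambda$.} Put $e_k=s^ka_k/a_{k-1}$, so that $\lambda_k=(1+O(L/n))(k-1)e_k/n$ for $1\le k\le L$. We have $e_k=\chi(s^k)$, where $\chi(x)=x(x-s^L)/(x-s^{L+1})$. On $[s^L,1]$ the function $\chi$ is concave and $\chi(x)/x$ is increasing. Hence $e_{k+1}+se_{k-1}\le(1+s)e_k$ and $e_{k+1}\le s^2e_{k-1}$. For $2\le k<L$ this gives
\[
ke_{k+1}+s(k-2)e_{k-1}-(1+s)(k-1)e_k\le e_{k+1}-se_{k-1}\le-s(1-s)e_{k-1}.
\]
By \eqref{eq:cons}, $|\beta-1|\le CL(1+\alpha)/n$. So $\Lambda\le-s(1-s)e_{k-1}/n+CL^2s^k(1+\alpha)/n^2$. Since $e_{k-1}\ge cs^k$,
\begin{equation}\label{eq:Lam}
\Lambda\le-(1-o(1))\frac{s(1-s)e_{k-1}}n+\frac{CL^2s^k}{n^2}\,\alpha\mathbf 1_{\alpha>12}.
\end{equation}

\emph{States with large $\alpha$.} By \eqref{eq:bk}, $U^*g\le3g$. If $\alpha\ge6$, then $U^*g/\alpha\le g/2$, and Jensen's inequality gives
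\begin{equation}\label{eq:heavy}
\Pi\ge a_{k-1}\,\alpha\,\Delta(U^*g/\alpha,g)\ge c\,\alpha g^p.
\end{equation}
By \eqref{eq:b1}, $g\ge1/2$ on level $1$. So a pair with $\alpha\ge6$ has $g\ge\alpha/6\ge1$ and $\Pi\ge c\alpha$. Since $\alpha$ is an average over pairs,
\[
\E_k[\alpha\mathbf 1_{\alpha>12}]\le2\E_k(\alpha-6)_+\le2\E_2(\alpha-6)_+\le C\,\E_2\Pi .
\]
Each jump lowers the level with probability at least $s/(s+2)$. So the expected number of jumps is at most $L(1+2/s)^L$. This also bounds $sb_k\mu(X)$, and hence $g\le e^{CL^2}$. As $\psi(t)\le1+t^p(\ln t)_+$, inequality \eqref{eq:heavy} yields
\[
\E_k[\alpha\mathbf 1_{\alpha>12}\,\psi(g)]\le C\,\E_2\Pi+CL^2\,\E_k\Pi .
\]
We have $\lambda_k\ge cs^k/n$ for $2\le k<L$, and $L^4=o(n)$. So the last term of \eqref{eq:Lam} contributes at most $o(1)\sum_k\lambda_k\E_k\Pi$ to Lemma \ref{lem:identity}. The remaining terms of levels $k\ge3$ are nonpositive, and $\lambda_2=(1+o(1))s^2/n$. Therefore
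\begin{equation}\label{eq:d}
d/P_L^0\le\lambda_2\Bigl(H_1-(1-o(1))\bigl(\E_2\Pi+(1-s)H_2\bigr)\Bigr).
\end{equation}

\emph{The first two levels.} Let $\mathcal E$ denote any error of size at most $C|d|+o(1)(H_2+\E_2\Pi)$. By \eqref{eq:mean} and \eqref{eq:b1}, both $\E_1g$ and $\E_2g$ are $1+O(|d|)$. Averaging \eqref{eq:bk} over level $2$ shows that $\E_3g=O(1)$ and
\[
|\E_3g-1|\le C|d|+C\bigl|\E_2[(\beta-1)(g-1)]\bigr|\le C|d|+\frac Cn\bigl(\sqrt{H_2}+H_2+\E_2\Pi\bigr).
\]
In the last step we used $|\beta-1|=|\alpha-1|/(n-2)$, together with $\psi\ge\omega/3$ where $\alpha<6$, and \eqref{eq:heavy} where $\alpha\ge6$. It follows that $\psi(\E_3g)\le(\E_3g-1)^2\le\mathcal E$.

Put $\tau=s/(2+2s)\le1/4$. Equation \eqref{eq:b1}, convexity and Lemma \ref{lem:han} give
\[
H_1\le2\tau\,\E_1\psi(D^*g)\le\tau H_2+\mathcal E.
\]
Lemma \ref{lem:two} with $z=1$ then gives
\[
\E_2\Pi\ge\frac s3\Bigl(\frac{1+s}2-\tau\Bigr)H_2-\mathcal E=\frac{1+s+s^2}3\,\tau H_2-\mathcal E .
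\]
Hence $H_1-\E_2\Pi\le(1-s)H_2/4+\mathcal E$. Adding $s$ times this inequality to $1-s$ times $H_1\le H_2/4+\mathcal E$, we get $H_1-s\E_2\Pi\le(1-s)H_2/2+\mathcal E$. Now \eqref{eq:d} becomes $d/P_L^0\le-(c/n)(H_2+\E_2\Pi)+C|d|/n$. Since $1-s\le P_L^0\le1$, for large $n$ this implies
\[
d\le-(c/n)(H_2+\E_2\Pi).
\]

Finally, by \eqref{eq:eta} some pair $X$ has $|\alpha-1|\ge\eta/n$. If $g(X)<1/2$, then $\psi(g(X))\ge1/8$. Otherwise put $A=a_1\alpha+sa_3$ and $A'=a_2(\beta+s)$, so that $|A-A'|\ge a_1|\alpha-1|$. By Jensen's inequality and \eqref{eq:bk},
\[
\Pi(X)\ge A\,g(X)^p\,\psi(A'/A)\ge c\min\{|\alpha-1|,1\}^2 .
\]
In both cases $H_2+\E_2\Pi\ge cn^{-4}\min\{\eta,1\}^2$.
\end{proof}

\subsection{From the Early Phase to Fixation}

The gains in Lemmas \ref{lem:top} and \ref{lem:bottom} are quadratic in $\eta$, which may be arbitrarily small. So we need an estimate for the later part of the process that is also quadratic in $\eta$. Put $Q_m=(1-r^{-m})/(1-r^{-n})$, and note that $P_L^0Q_L=\fM$.

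\begin{lem}\label{lem:tail}
For fixed $r>1$ there is an $\eta_0>0$ such that, if $\eta\le\eta_0$ and $n$ is large, then in each of the two processes the fixation probability $f$ satisfies $|f-P_LQ_L|\le C\eta^2e^{-cL}$.
\end{lem}

\begin{proof}
Let $m$ be the number of mutants. The expected change of $Q_m$ in one jump is $A_m(\beta-1)/(\beta+s)$, where $A_m$ depends on the state only through $m$ and $|A_m|\le Cr^{-m}$. The difference $f-P_LQ_L$ is the expected sum of these changes from the first time that $m=L$ until absorption. The function $(\beta-1)/(\beta+s)$ is $O(\eta)$. Its average over each level is $O(\eta^2)$, because $\E_k\beta=1$.

Fix a sequence of mutant counts $1=m_0,m_1,\dots,m_t$ in $\{1,\dots,n-1\}$. Let $\pi^0$ be its probability when $G=K_n$. Let $\pi(X)$ be $\binom nk$ times the probability that our process follows this sequence and is at $X$ after $t$ jumps. A jump that raises the level replaces $\pi$ by $U^*(\pi/(\beta+s))$. A jump that lowers it replaces $\pi$ by $sD^*(\pi/(\beta+s))$. Since $U^*1=\alpha$ and $D^*1=1$, induction gives $e^{-C\eta t}\le\pi(X)/\pi^0\le e^{C\eta t}$ for $\eta\le1/2$. So the jump following this sequence contributes at most $C\eta^2(t+1)e^{C\eta t}\pi^0r^{-m_t}$ in absolute value.

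For $G=K_n$ the count is a random walk that increases with probability $r/(r+1)$. Summing over the sequences with a given $t$,
\[
\sum\pi^0r^{-m_t}\le\sum\pi^0r^{-m_t/2}\le\Bigl(\frac{2\sqrt r}{r+1}\Bigr)^t .
\]
Only sequences with $t\ge L-1$ can visit $L$. For $\eta_0$ small enough, the sum over these $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume that $G$ is not balanced. For $r=1$ use Theorems \ref{thm:top} and \ref{thm:bottom}. Let $r>1$ and put $\bar\eta=\min\{\eta,1\}>0$. With $P_L$ taken in the respective process,
\[
f(G,K_n;r)\ge P_LQ_L-C\bar\eta^2e^{-cL},\qquad f(K_n,G;r)\le P_LQ_L+C\bar\eta^2e^{-cL}.
\]
For $\eta\le\eta_0$ this is Lemma \ref{lem:tail}. For $\eta>\eta_0$, the first inequality follows from Lemma \ref{lem:return}, and the second from $f\le P_L\le P_LQ_L+r^{-L}$.

By Lemmas \ref{lem:top} and \ref{lem:bottom}, $P_LQ_L\ge\fM+cn^{-6}\bar\eta^2$ in the first process and $P_LQ_L\le\fM-cn^{-6}\bar\eta^2$ in the second. Since $e^{-cL}=o(n^{-6})$, both strict inequalities hold once $n$ exceeds a threshold that depends only on $r$.
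\end{proof}

\section{An Approximation Algorithm}\label{sec:fpras}

The results of this section hold for all $n\ge3$ and all $r\ge1$. We start with the absorption time.

\begin{thm}\label{thm:time}
For every graph $G$, every $r\ge1$ and every initial state, the expected absorption time of $G$ vs $K_n$ is at most $8n^2(n+1)$.
\end{thm}

\begin{proof}
Let $h(X)$ be the expected number of steps from state $X$. In continuous time, steps occur at rate $k+r\ell$, so $\cL h=-(k+r\ell)\ge-rn$. Apply Lemma \ref{lem:power} with $s=r$, $k_0=0$ and $\theta=1/2$. Then $p=2n+2$, $M_n=0$, $k/n\le\varphi_k\le1$ and $r(k+1-\theta)-k\ge r/2$. With H\"older's inequality we get
\[
\frac r2\sum_kM_k\le prn^2\sum_k\E_ku^{p-1}\le prn^2\,n^{1/p}\Bigl(\sum_kM_k\Bigr)^{1-1/p}.
\]
Therefore
\[
h(X)\le u(X)\le\Bigl(2^n\sum_kM_k\Bigr)^{1/p}\le(n2^n)^{1/p}\,2pn^2\le4pn^2=8n^2(n+1).\qedhere
\]
\end{proof}

Recall that an FPRAS approximates its target within a factor $1\pm\epsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.

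\begin{thm}\label{thm:fpras}
There is an FPRAS for $f(G,K_n;r)$, where the input is a graph $G$ with rational weights and a rational $r\ge1$, all written in binary.
\end{thm}

\begin{proof}
We follow \cite{D14}. Let $0<\epsilon<1$ and $M=\lceil9n/\epsilon^2\rceil$. Simulate the process $M$ times, for at most $16n^2(n+1)\lceil\log_2(8M)\rceil$ steps each. Output the fraction of runs that reach fixation.

By Theorem \ref{thm:time} and Markov's inequality, each block of $16n^2(n+1)$ steps ends in absorption with probability at least $1/2$, whatever its initial state. So the probability that some run is cut off is at most $1/8$. By Theorem \ref{thm:top}, $f\ge1/n$. By the Chernoff bound, the estimate from uncut runs has relative error above $\epsilon$ with probability at most $2e^{-\epsilon^2Mf/3}\le2e^{-3}<1/10$.

The algorithm simulates $O(n^4\epsilon^{-2}\log(n/\epsilon))$ steps. Each can be sampled in polynomial time, accurately enough that the total sampling error has probability at most $1/40$. The three error probabilities add up to at most $1/4$.
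\end{proof}

\section{Conclusions and Open Problems}

We showed that the best responses to the clique are exactly the balanced graphs, for both players, when $r=1$ and when $r>1$ is fixed and $n$ is large. For a complete mutant graph and $r\ge1$, we also removed all restrictions on the resident graph from the approximation algorithm.

We expect Theorem \ref{thm:main} to hold for all $r>1$ and all $n\ge3$, but our proof needs $n$ to be large in terms of $r$. For $r<1$ the value $\fM$ is exponentially small and the early phase no longer determines the fixation probability, so the exact comparison remains open. It would also be interesting to know whether balanced graphs other than the clique, such as regular tournaments, can occur in an equilibrium.

\end{document}
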